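\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title{Annealing the observations: training-loss guarantees and an exponential separation in compositional simulation-based inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compositional simulation-based inference samples the posterior given $n$ observations by combining scores learned from single observations. Existing guarantees for annealed Langevin dynamics in this setting assume log-concave bridging densities and a small score error along the trajectory of the sampler, which training does not control. We ask whether a small training error is enough, and show that the answer depends on which variable is noised. If it is the parameter, as in current methods, the answer is no. There are well-specified models in dimension $d$ where all the bridging densities of \citet{geffner} are strongly log-concave and the training error is $e^{-cd}$ at every noise level, yet every algorithm needs $e^{cd}$ network evaluations. We propose to noise the observations instead. The summed score is then exact, and the bridging densities reproduce the training distribution. We bound the Kullback--Leibler error of the resulting sampler by the training error, without log-concavity, and derive explicit hyperparameters. For smooth bridges the cost is polynomial under a Poincar\'e inequality, and also whenever the noised posteriors can be approximated by some sampler that is Lipschitz in the data. It is polynomial on the hard models too, so the two noising schemes are exponentially separated.
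\end{abstract}

\section{Introduction}

Simulation-based inference (SBI) estimates a posterior from draws $\theta\sim\lambda$, $x\sim p(x\mid\theta)$, without evaluating the likelihood. When observations $x_1,\dots,x_n$ share a parameter $\theta\in\R^d$, \emph{pooling} methods simulate whole datasets. \emph{Compositional} methods train on one observation per parameter and rely on the factorization $p(\theta\mid x_{1:n})\propto\lambda(\theta)^{1-n}\prod_i p(\theta\mid x_i)$.

Current score-based methods noise the parameter. They set $\theta_t=\sqrt{\alpha_t}\,\theta+\sqrt{1-\alpha_t}\,\zeta$, where $\zeta$ is standard Gaussian and $\alpha_t$ decreases from $1$ to $0$ on $[0,1]$, and they learn $s_\phi(\theta,x,t)\approx\nabla\log p_t(\theta\mid x)$. \citet{geffner} run annealed Langevin dynamics through the bridging densities
\begin{equation}\label{eq:geffner}
\pi_t^G(\theta)\propto\lambda_t(\theta)^{1-n}\prod_{i=1}^n p_t(\theta\mid x_i),
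\end{equation}
where $\lambda_t$ is the diffused prior. \citet{linhart} weight the same scores by covariance matrices. \citet{touron26} give Wasserstein bounds and hyperparameter rules when the bridges are smooth and strongly log-concave. They leave two questions open. One is to go beyond log-concavity. The other, raised in their appendix on score errors, is that their bounds need the error under the law of the Langevin iterates, whereas training controls it under the law of $(\theta_t,x)$.

These laws differ in the simplest example. Take $\lambda=\N(0,I_d)$, $x\sim\N(\theta,I_d)$, $n=2$ and $\alpha_t=1/2$. Averaged over the data, $\pi_t^G$ is $\N(0,\frac{27}{25}I_d)$, while the network is trained at points drawn from $\N(0,I_d)$. In high dimension the two are almost disjoint. For a single diffusion model, a small training error suffices for sampling \citep{chen}. We know of no counterpart for composition. \citet{touron25} bound the composite error under the diffused target, which the sampler need not follow. \citet{jiang} analyze Langevin dynamics after a localization stage that uses new simulations, and they also control the curvature of the network.

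We show that no algorithm can close this gap in general with a network trained on noised parameters, and that noising the observations does close it. The reason is simple. If $z_i$ is a noisy version of $x_i$, then $p(\theta\mid z_{1:n})$ is a true posterior. It factorizes exactly, and a draw from it has the same joint law with $z_i$ as a training pair.

Several ingredients have precedents. Noise is added to the data to obtain calibration in noisy ABC \citep{fearnhead}, data are introduced gradually in \citet{chopin}, and the conditioning signal is annealed heuristically in \citet{sadat}. Closest to us, \citet{xun25} anneal the measurement noise to keep Langevin iterates on the training distribution of a diffusion prior. Their theorems concern linear Gaussian measurements, a (locally) log-concave prior and $L^4$-accurate scores. Our analysis follows \citet{guo}, who control annealing with exact scores by the Wasserstein action of the path and take one step per level; see also \citet{nitanda}. On the negative side, \citet{cao} show that plain Langevin dynamics is not robust to $L^2$ errors, and \citet{gupta} prove cryptographic hardness of posterior sampling with multimodal diffusion priors. Our lower bound applies to all algorithms, on instances that are easy with exact scores. Like \citet{cao} and \citet{xun26}, we alter the score away from its typical set.

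\textbf{Contributions.}

\textbf{(i) Error bounds (Section~\ref{sec:bounds}).} For annealed Langevin dynamics on noised observations, we bound the Kullback--Leibler (KL) error by the $L^2$ training error, the smoothness of the bridges and the Wasserstein distances between consecutive bridges (Theorem~\ref{thm:global}). No log-concavity, mixing condition or regularity of the network is needed.

\textbf{(ii) Hyperparameter rule (Section~\ref{sec:rule}).} We give the step sizes and the number of levels in terms of one length parameter. This length is polynomial under a Poincar\'e inequality (Propositions~\ref{prop:poincare} and~\ref{prop:bit}), hence under a log-Sobolev inequality. It is also polynomial whenever an accurate pooled sampler that is Lipschitz in the data exists at each noise level (Proposition~\ref{prop:stable}).

\textbf{(iii) Parameter vs.\ observation noising (Section~\ref{sec:comparison}).} We construct models with smooth and strongly log-concave bridges~\eqref{eq:geffner} on which an exponentially accurate diffusion network must be queried exponentially often (Theorem~\ref{thm:lower}). Noising the observations solves the same models in polynomial time (Theorem~\ref{thm:sep}).

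\section{Error bounds for annealed Langevin dynamics on noised observations}\label{sec:bounds}

A density $\pi$ is \emph{$M$-smooth} if it is positive, $C^2$ and $\|\nabla^2\log\pi\|_{\rm op}\le M$. We write $|\cdot|$ for the Euclidean norm and $\|U\|_q=(\E|U|^q)^{1/q}$. We assume that the prior has a finite fourth moment and a known score, and that we can sample it. Expectations over the data are taken under the model: $\theta\sim\lambda$, and the $x_i$ are i.i.d.\ from $p(\cdot\mid\theta)$.

\paragraph{Observation paths.} Let $\xi_1,\dots,\xi_n$ be independent auxiliary variables, drawn once and independently of $(\theta,x_{1:n})$. An \emph{observation path} is a family $z_{p,i}=g_{p,i}(x_i,\xi_i)$, $p=0,\dots,T$, with $z_{0,i}$ independent of $\theta$. Its bridging densities are $\pi_p=p(\theta\mid z_{p,1:n})$, so $\pi_0=\lambda$. At each level the $z_{p,i}$ are independent given $\theta$, hence
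\begin{equation}\label{eq:exact}
\nabla\log\pi_p(\theta)=(1-n)\nabla\log\lambda(\theta)+\sum_{i=1}^n\nabla\log p(\theta\mid z_{p,i}).
\end{equation}
We treat the noise level as part of $z$ and train a network $s_\phi(\theta,z)$ on the usual single-observation simulations, noised by the same maps. Its training error is
\[
\epsilon_p=\max_i\big\|s_\phi(\theta,z_{p,i})-\nabla\log p(\theta\mid z_{p,i})\big\|_2 ,
\]
so $\epsilon_p^2$ is an excess score-matching loss \citep{hyvarinen}. Let $\hat s_p$ be~\eqref{eq:exact} with $s_\phi$ in place of the individual scores. The sampler draws $\theta^{(0)}\sim\lambda$ and takes one step per level:
\begin{equation}\label{eq:ula}
\theta^{(p+1)}=\theta^{(p)}+h_p\,\hat s_p(\theta^{(p)})+\sqrt{2h_p}\,\zeta_p,\qquad \zeta_p\sim\N(0,I_d).
\end{equation}
Let $\rho$ be the law of $\theta^{(T)}$ given $(x_{1:n},\xi_{1:n})$.

The first result concerns one level. Its score error is measured under the bridge, and the law of the iterate does not appear.

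\begin{prop}[Intermediate error bound]\label{prop:step}
Let $\pi,\pi'$ be $M$-smooth with finite second moments, let $0<h\le1/M$, and let $\hat s$ be a measurable vector field. There is a Markov kernel $K$ with $\pi K=\pi'$ such that
\[
\int\KL\big(K(\theta,\cdot)\,\|\,\N(\theta+h\hat s(\theta),2hI_d)\big)\,\pi(d\theta)
\le\frac{12\,\W^2(\pi,\pi')}{h}+h\|\hat s-\nabla\log\pi\|^2_{L^2(\pi)}+48\,dM^2h^2 .
\]
\end{prop}

The proof is in Appendix~\ref{app:step}. Summing over levels and averaging over the data turns the middle term into the training error.

\begin{theorem}[Global error bound]\label{thm:global}
Let $\Omega$ be an event determined by $(x_{1:n},\xi_{1:n})$ on which $\pi_p$ and $\pi_{p+1}$ are $M_p$-smooth for every $p<T$. Set $W_p=\|\one_\Omega\W(\pi_p,\pi_{p+1})\|_2$. If $h_p\le1/M_p$ for all $p$, then
\[
\E\big[\one_\Omega\,\KL(\pi_T\,\|\,\rho)\big]\le\sum_{p=0}^{T-1}\Big(\frac{12\,W_p^2}{h_p}+h_p\,n^2\epsilon_p^2+48\,dM_p^2h_p^2\Big).
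\]
\end{theorem}

The proof is in Appendix~\ref{app:global}. Usually $\Omega$ is the whole space. For instance, if $|\nabla_\theta\log p(x\mid\theta)|^2$ and $\|\nabla_\theta^2\log p(x\mid\theta)\|_{\rm op}$ are at most $M_x$ and the prior is $M_\lambda$-smooth, then every bridge is $(M_\lambda+2nM_x)$-smooth.

Denoising score matching can also be used. Train with a small noise $\sigma\zeta$ added to $\theta$, and add a fresh noise of the same size at each evaluation. The smoothed score is the best $L^2$ predictor of $\nabla\log p(\theta\mid z)$ from $(\theta+\sigma\zeta,z)$. So if the individual posteriors are $M$-smooth, the theorem holds with $\epsilon_p$ replaced by the denoising error plus $M\sigma\sqrt d$.

\section{Guidelines for choosing the path and the hyperparameters}\label{sec:rule}

Theorem~\ref{thm:global} suggests spacing the levels evenly with respect to $\sqrt{M_p}\,W_p$. We say that a path has \emph{length at most $\ell$}, where $\ell\ge1$, if $\sqrt{M_p}\,W_p\le\ell/T$ for all $p$. Put $\bar\epsilon=\max_p n\epsilon_p/\sqrt{M_p}$.

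\begin{corollary}[Decision rule]\label{cor:rule}
Let $\gamma\in(0,1]$. Suppose that the path has length at most $\ell$ and that
\[
T\ge 6\cdot10^4\,\frac{d\,\ell^4}{\gamma^3},\qquad h_p=\frac{24\,\ell^2}{\gamma\,T\,M_p}.
\]
Then $\E[\one_\Omega\KL(\pi_T\|\rho)]\le\gamma+24\,\ell^2\bar\epsilon^2/\gamma$. This is at most $2\gamma$ if $\bar\epsilon\le\gamma/(5\ell)$.
\end{corollary}

Indeed $h_p\le1/M_p$, and the three sums in Theorem~\ref{thm:global} are at most $\gamma/2$, $24\ell^2\bar\epsilon^2/\gamma$ and $\gamma/2$. The attainable error is thus of order $\ell\bar\epsilon$, the length times the training error. It remains to bound $\ell$. The proofs for this section are in Appendix~\ref{app:length}.

\subsection{Continuous observations}

Stack the observations into $X\in\R^D$ and use the Gaussian path
\[
z^r=\xi+rX,\qquad \xi\sim\N(0,I_D),\qquad \pi^r=p(\theta\mid z^r),\qquad 0\le r\le r_{\max}.
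\]
As in stochastic interpolants \citep{albergo}, the same $\xi$ serves at all levels, which makes $r\mapsto\pi^r$ differentiable. Stopping at $r_{\max}$ costs
\[
\E\,\KL\big(p(\cdot\mid X)\,\|\,\pi^{r_{\max}}\big)=I(\theta;X)-I(\theta;z^{r_{\max}}).
\]
By de Bruijn's identity this is at most $nJ/(2r_{\max}^2)$ when $J=\E|\nabla_x\log p(x\mid\theta)|^2$ and $\E|x|^2$ are finite. In the rest of this subsection all bridges are $M$-smooth.

Recall that $\mu$ has Poincar\'e constant $C_P$ if $\mathrm{Var}_\mu(g)\le C_P\,\mu(|\nabla g|^2)$ for all smooth $g$. This follows from a log-Sobolev inequality, and holds with $C_P=1/m$ if $\mu$ is $m$-strongly log-concave \citep{bgl}.

\begin{prop}[Length under a Poincar\'e inequality]\label{prop:poincare}
Suppose that $\|X\|_4\le R$ and that every bridge has Poincar\'e constant $C_P$. Then for $r<r'$,
\[
\|\W(\pi^r,\pi^{r'})\|_2\le4D\sqrt{C_P}\int_r^{r'}\min(R,1/u)\,du .
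\]
Hence for every $T$ the levels can be placed so that $\ell\le1+4D\sqrt{MC_P}\,\big(1+\log(1+Rr_{\max})\big)$.
\end{prop}

By Pr\'ekopa's theorem, the Poincar\'e hypothesis is automatic if the prior is strongly log-concave and $p(x\mid\theta)$ is log-concave in $(x,\theta)$. The next result assumes no functional inequality.

\begin{prop}[Length under stability in the data]\label{prop:stable}
Suppose that $|X|\le R$ almost surely, with $R\ge1$. Suppose that for each $r\le r_{\max}+1$ there is a map $G_r$ from $\R^D$ to laws on $\R^d$ such that
\[
\W\big(G_r(z),G_r(z')\big)\le\Lambda|z-z'|\quad\text{for all }z,z',\qquad\|\W(G_r(z^r),\pi^r)\|_2\le\eta .
\]
Then for $r<r'\le r_{\max}$ with $r'^2-r^2\le1/(4R^2)$,
\[
\|\W(\pi^r,\pi^{r'})\|_2\le2\eta+20\,\Lambda DR\,(r'-r).
\]
Hence $T\ge8R^2r_{\max}^2$ equal increments give $\ell\le1+22\sqrt M\Lambda DRr_{\max}$, provided that $\eta\le\Lambda DRr_{\max}/T$.
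\end{prop}

The maps $G_r$ only have to exist, and they need not be related across noise levels. One may think of $G_r$ as an ideal pooled network. The proposition then says that if pooling could succeed at every noise level with a sampler that is Lipschitz in the data, composition succeeds at polynomial cost.

Posteriors with many separated modes are allowed. For example, let $\theta=\Psi(\vartheta,\nu)$, where $\vartheta$ and $\nu$ are independent, the simulator depends only on $\vartheta$, and $\Psi$ is $\Lambda$-Lipschitz in $\vartheta$. Coupling with the same $\nu$ shows that $W_p$ is at most $\Lambda$ times its value for $\vartheta$, whatever the law of $\nu$.

These general bounds are polynomial in $n$, but the dependence can be logarithmic. In the Gaussian model of the introduction, with any $n$, one can take $\ell=O(\sqrt d\log(n+1))$, so $T=O(d^3\gamma^{-3}\log^4(n+1))$ steps suffice.

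\subsection{Discrete observations}

If the observations are strings of bits, we reveal one bit $y\in\{\pm1\}$ at a time through $z^r=\xi+ry$, with $\xi\sim\N(0,1)$. Let $\mu$ be the posterior given what is already revealed. Let $\pi^r$ be the posterior given also $z^r$, and $\pi^\infty$ the posterior given also $y$.

\begin{prop}[Length of one bit]\label{prop:bit}
Suppose that $\mu$ has Poincar\'e constant $C_P$ on an event $E$ determined by what is already revealed. Then for $r<r'<\infty$,
\[
\|\one_E\W(\pi^r,\pi^{r'})\|_2\le3\sqrt{C_P}\,(1+r')(r'-r),\qquad
\|\W(\pi^r,\pi^\infty)\|_2\le2\|\theta\|_4\,e^{-r^2/8}.
\]
\end{prop}

Nothing is assumed about the likelihood of the new bit. The proposition covers, for instance, logistic and probit regression with a Gaussian prior and any design.

\section{Theoretical comparison of the two noising schemes}\label{sec:comparison}

We return to networks $s_\phi(\theta,x,t)$ trained on noised parameters. A \emph{$Q$-query algorithm} receives $x_{1:n}$ and $Q$ independent simulations from $\lambda(\theta)p(x\mid\theta)$. It evaluates the network at $Q$ adaptively chosen triples $(\theta,x,t)$ and returns a point. It may be randomized and computationally unbounded. It knows the family of models below, but not which member generated the data. This class includes annealed Langevin dynamics and reverse diffusion with either composite score and any hyperparameters, as well as particle methods.

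\begin{theorem}[Noising the parameter]\label{thm:lower}
There are constants $c,C>0$ such that the following holds for all large even $d$. There exist $n\le d^C$, a set $\G$ of datasets, and a finite family of simulators with prior $\N(0,I_d)$, each equipped with a network $s_\phi$, with three properties.
\begin{enumerate}
\item[(a)] For every member, $\Pr(x_{1:n}\in\G)\ge0.97$. For all data in $\G$ and all $t\in[0,1]$,
\[
\tfrac12I_d\preceq-\nabla^2\log\pi_t^G\preceq d^CI_d\quad\text{on }\R^d.
\]
\item[(b)] Each $s_\phi(\cdot,x,t)$ is a $d^C$-Lipschitz gradient field, and for all $t\in[0,1]$,
\[
\E\,|s_\phi(\theta_t,x,t)-\nabla\log p_t(\theta_t\mid x)|^2\le e^{-cd}.
\]
\item[(c)] Every $e^{cd}$-query algorithm fails on some member. With probability at least $0.9$, the data lie in $\G$ and the law $\rho$ of its output given the data satisfies
\[
\TV\big(\rho,p(\cdot\mid x_{1:n})\big)\ge0.9,\qquad \W\big(\rho,p(\cdot\mid x_{1:n})\big)\ge c\sqrt d .
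\]
\end{enumerate}
\end{theorem}

By (a), the bridges satisfy the hypotheses of Propositions~1 and~2 of \citet{touron26}. Their rule therefore samples these posteriors in polynomial time from exact scores. By (b) and (c), the trajectory error in their bounds cannot be replaced by the training error, for their sampler or for any other.

\begin{theorem}[Noising the observations]\label{thm:sep}
There is a constant $C'$ such that, for all large even $d$, a single observation path with $T\le d^{C'}$ levels and a single choice of step sizes work for the whole family of Theorem~\ref{thm:lower}. For every member and every network with $\max_p\epsilon_p\le d^{-C'}$, with probability at least $0.9$ over the data, the law of the output of~\eqref{eq:ula} given the data is within total variation $0.1$ of $p(\cdot\mid x_{1:n})$.
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:sep}. The parameter has two halves, $\theta=(a,b)$. Most observations are threshold comparisons that locate $a$. A few are informative about $b$, through a vector of signs that depends on the orthant of $a$. In training, $b$ is always correlated with these signs. An accurate network may therefore withhold the signs at all other points, and an algorithm that does not know them cannot find a point where they are shown. The threshold observations are near-duplicates, and~\eqref{eq:geffner} counts their curvature many times, which makes every bridge log-concave. Along an observation path the correlation is built up one bit at a time, and the network is trained on each intermediate state.

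\section{Conclusion}

A small training error does not make diffusion scores composable, even when every bridging density is strongly log-concave. Scores trained on noised observations use the same simulations and do yield a guarantee in terms of the training error. That guarantee needs only smooth bridges and a short path.

The results have limits. They are averages over data from a well-specified model. The polynomial exponents are large, and with exact scores and log-concave bridges the rule of \citet{touron26} is cheaper. We report no experiments. Observation paths can be long when mass has to move between separated modes, so we do not claim that they are better on every model. Finally, the lower bound treats the network as a black box, and up to ten of its $n$ individual posteriors are not log-concave. Whether it extends to models in which every likelihood is log-concave remains open.

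\appendix
\section{Theoretical results}

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}

Let $s=\nabla\log\pi$ and $s'=\nabla\log\pi'$. Let $(\theta,\theta')$ be an optimal coupling of $\pi$ and $\pi'$, and set
\[
W=\W(\pi,\pi'),\qquad A=M\sqrt{dh},\qquad B=W/h .
\]
Integration by parts gives $\E\langle g(\theta),s(\theta)\rangle=-\E\dv g(\theta)$ for every Lipschitz $C^1$ field $g$, and likewise for $\pi'$. In particular $\|s'(\theta')\|_2\le\sqrt{Md}$.

\begin{lemma}[Scores of nearby densities]\label{lem:scores}
$\|s-s'\|_{L^2(\pi)}\le5A+2B$.
\end{lemma}

\begin{proof}
Let $f=s-s'$ and $f_h(y)=\E f(y+\sqrt h\,\zeta)$, with $\zeta\sim\N(0,I_d)$. Both fields are $2M$-Lipschitz, and $|f-f_h|\le2A$. Since $f_h$ is a gradient,
\[
\nabla\dv f_h(y)=\Delta f_h(y)=h^{-1/2}\,\E\big[\nabla f(y+\sqrt h\,\zeta)\,\zeta\big].
\]
So $\dv f_h$ is $2M\sqrt{d/h}$-Lipschitz. Integrating by parts under $\pi$ and under $\pi'$,
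\begin{align*}
\E\langle f_h(\theta),f(\theta)\rangle
={}&\E\big[\dv f_h(\theta')-\dv f_h(\theta)\big]+\E\langle f_h(\theta')-f_h(\theta),s'(\theta')\rangle\\
&+\E\langle f_h(\theta),s'(\theta')-s'(\theta)\rangle .
\end{align*}
Put $N=\|f_h(\theta)\|_2$. As $M\le1/h$, the three terms are at most $2AB$, $2AB$ and $NB$. The left side is at least $N^2-2AN$. Hence $N^2\le(2A+B)N+4AB$, which gives $N\le2A+B+2\sqrt{AB}\le3A+2B$. Adding $|f-f_h|\le2A$ finishes the proof.
\end{proof}

We now build $K$ by a shift argument in the style of \citet{altschuler}. Let $(\beta_u)$ be an independent Brownian motion, and let $dU_u=s'(U_u)\,du+\sqrt2\,d\beta_u$ with $U_0=\theta'$. This diffusion is stationary with law $\pi'$. Let $K(\theta,\cdot)$ be the law of $U_h$ given $\theta$, so that $\pi K=\pi'$. We can write
\[
U_h=\theta+h\hat s(\theta)+\sqrt2\,\beta_h+\int_0^h\delta_u\,du,\qquad
\delta_u=\frac{\theta'-\theta}{h}+s'(U_u)-\hat s(\theta).
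\]
For any adapted process $\delta$, the KL divergence of the law of $\sqrt2\beta_h+\int_0^h\delta_u\,du$ from $\N(0,2hI_d)$ is at most $\frac14\E\int_0^h|\delta_u|^2du$ \citep[Proposition~1]{lehec}. Apply this given $(\theta,\theta')$, and average over $\theta'$ using convexity of KL. The left side of the proposition is then at most $\frac14\int_0^h\|\delta_u\|_2^2\,du$.

For $u\le h$, stationarity gives $\|U_u-\theta'\|_2\le h\sqrt{Md}+\sqrt{2dh}\le3\sqrt{dh}$. With $e=\|\hat s-s\|_{L^2(\pi)}$ and Lemma~\ref{lem:scores},
\begin{align*}
\|\delta_u\|_2&\le B+\|s'(U_u)-s'(\theta')\|_2+\|s'(\theta')-s'(\theta)\|_2+\|s'-s\|_{L^2(\pi)}+e\\
&\le B+3A+B+(5A+2B)+e=4B+8A+e .
\end{align*}
Finally $\frac h4(4B+8A+e)^2\le12hB^2+48hA^2+he^2$, which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

Fix $(x_{1:n},\xi_{1:n})\in\Omega$, and let $K_p$ be the kernel of Proposition~\ref{prop:step} for $(\pi_p,\pi_{p+1},h_p,\hat s_p)$. The Markov chain that starts from $\pi_0=\lambda$ and uses the kernels $K_p$ has marginals $\pi_p$. Compare it with the chain~\eqref{eq:ula}. By the chain rule for KL and data processing,
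\[
\KL(\pi_T\|\rho)\le\sum_{p<T}\Big(\frac{12\,\W^2(\pi_p,\pi_{p+1})}{h_p}+h_p\|\hat s_p-\nabla\log\pi_p\|_{L^2(\pi_p)}^2+48\,dM_p^2h_p^2\Big).
\]
The field $\hat s_p-\nabla\log\pi_p$ depends on the data only through $z_{p,1:n}$, and $\pi_p$ is the conditional law of the true parameter given $z_{p,1:n}$. By the tower property and~\eqref{eq:exact},
\[
\E\|\hat s_p-\nabla\log\pi_p\|_{L^2(\pi_p)}^2
=\E\Big|\sum_{i=1}^n\big(s_\phi(\theta,z_{p,i})-\nabla\log p(\theta\mid z_{p,i})\big)\Big|^2\le n^2\epsilon_p^2 .
\]
Multiplying the first display by $\one_\Omega$ and taking expectations proves the theorem. \qed

\subsection{Proofs of the length bounds}\label{app:length}

We use the following criterion. Let $(\mu_r)$ be a weakly differentiable curve of laws with finite second moments. If
\begin{equation}\label{eq:speed}
\Big|\frac d{dr}\mu_r(g)\Big|\le V_r\,\|\nabla g\|_{L^2(\mu_r)}\quad\text{for all }g\in C_c^\infty,
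\end{equation}
then $\W(\mu_r,\mu_{r'})\le\int_r^{r'}V_u\,du$. Indeed, by Riesz representation the curve solves the continuity equation with a velocity of $L^2(\mu_r)$ norm at most $V_r$, and this norm bounds the metric derivative \citep[Theorem~8.3.1]{ags}. For a random curve, Minkowski's inequality gives $\|\W(\mu_r,\mu_{r'})\|_2\le\int_r^{r'}\|V_u\|_2\,du$. We also use $\|\zeta\|_4\le\sqrt{2D}$ for $\zeta\sim\N(0,I_D)$.

\paragraph{Proof of Proposition~\ref{prop:poincare}.}
Given $(X,\xi)$, draw $(\theta',X')$ from the conditional law of $(\theta,X)$ given $z^r$. Its density with respect to the joint law of $(\theta,X)$ is proportional to $e^{-|\xi'|^2/2}$, where $\xi'=\xi+r(X-X')$. Therefore
\[
\frac d{dr}\pi^r(g)=-\Cov\big(g(\theta'),\langle\xi',X-X'\rangle\mid X,\xi\big).
\]
By Cauchy--Schwarz and the Poincar\'e inequality, \eqref{eq:speed} holds with $V_r^2=C_P\,\E[\langle\xi',X-X'\rangle^2\mid X,\xi]$. Unconditionally, $(X',\xi')$ has the law of $(X,\xi)$. Since also $X-X'=(\xi'-\xi)/r$,
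\[
\|V_r\|_2\le\sqrt{C_P}\,\|\xi'\|_4\|X-X'\|_4\le\sqrt{C_P}\,\sqrt{2D}\cdot2\min\big(R,\sqrt{2D}/r\big)\le4D\sqrt{C_P}\min(R,1/r).
\]
For the last claim, split $\int_0^{r_{\max}}\min(R,1/u)\,du\le1+\log(1+Rr_{\max})$ into $T$ equal parts. \qed

\paragraph{Proof of Proposition~\ref{prop:stable}.}
We express both bridges through one slightly less noisy level. Let $\bar r^2=r^2+1/(2R^2)$, so that $\bar r\le r_{\max}+1$. For $u\in[r,r']$ put $\tau^2=\bar r^2-u^2$, which lies in $[1/(4R^2),1/(2R^2)]$.

Let $(\theta,y)$ have the law of $(\theta,z^{\bar r})$, and let $\zeta$ be an independent standard Gaussian. Then $(\theta,(uy+\tau\zeta)/\bar r)$ has the law of $(\theta,z^u)$. Hence $\pi^u=\int p(\cdot\mid z^{\bar r}=y)\,k_u(dy)$, where
\[
k_u(dy)\propto\bar p(y)\,e^{-|\zeta_u(y)|^2/2}\,dy,\qquad\zeta_u(y)=\frac{\bar rz^u-uy}{\tau},
\]
and $\bar p$ is the density of $z^{\bar r}$. If $y\sim k_u$, then unconditionally $y\sim\bar p$ and $\zeta_u(y)\sim\N(0,I_D)$.

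Let $\tilde\pi^u=\int G_{\bar r}(y)\,k_u(dy)$. By joint convexity of $\W^2$,
\[
\|\W(\pi^u,\tilde\pi^u)\|_2\le\eta,\qquad\W(\tilde\pi^r,\tilde\pi^{r'})\le\Lambda\,\W(k_r,k_{r'}).
\]
It remains to bound the speed of $u\mapsto k_u$. We have
\[
-\nabla^2\log\bar p=I-\bar r^2\Cov(X\mid z^{\bar r}=\cdot\,)\succeq(1-\bar r^2R^2)I .
\]
So $k_u$ is strongly log-concave with constant $\bar r^2/\tau^2-\bar r^2R^2\ge\bar r^2R^2$. As in the previous proof, \eqref{eq:speed} holds with $V_u=(\bar rR)^{-1}\|\langle\zeta_u,\partial_u\zeta_u\rangle\|_{L^2(k_u)}$. Here $\partial_u\zeta_u=(\bar rX-y)/\tau+u\zeta_u/\tau^2$ and $\|\bar rX-y\|_4\le2\bar rR+\sqrt{2D}$. Using $1/\bar r\le\sqrt2R$,
\[
\|V_u\|_2\le\frac{\sqrt{2D}}{\bar rR}\Big(2R\big(2\bar rR+\sqrt{2D}\big)+4\bar rR^2\sqrt{2D}\Big)
=4\sqrt{2D}\,R+\frac{4D}{\bar r}+8DR\le20DR .
\]
The triangle inequality gives the bound. Equal increments satisfy $r'^2-r^2\le2r_{\max}^2/T$, which gives the last claim. \qed

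\paragraph{Proof of Proposition~\ref{prop:bit}.}
Condition on what is already revealed. Let $f(\theta)=\Pr(y=1\mid\theta)$ and $\bar f=\mu(f)$. Write $z=z^r$, let $w_\pm$ be the $\N(\pm r,1)$ density at $z$, and let $Z=\bar fw_++(1-\bar f)w_-$, which is the density of $z$. Then
\[
\frac{d\pi^r}{d\mu}=1+\frac{w_+-w_-}{Z}(f-\bar f)\ \ge\ \frac{\min(w_+,w_-)}Z .
\]
Along the path, $\log(w_+/w_-)=2rz$ has derivative $2(z+ry)$. So $(w_+-w_-)/Z$ has derivative $2(z+ry)w_+w_-/Z^2$. On $E$ we also have
\[
\Cov_\mu(f,g)^2\le\bar f(1-\bar f)\,C_P\,\mu(|\nabla g|^2)\le\bar f(1-\bar f)\,\frac{C_P\,Z}{\min(w_+,w_-)}\,\pi^r(|\nabla g|^2).
\]
Since $4\bar f(1-\bar f)w_+w_-\le Z^2$, \eqref{eq:speed} holds with $V_r^2=C_P(|z|+r)^2(w_++w_-)/Z$. Its mean is
\[
C_P\int(|z|+r)^2(w_++w_-)\,dz\le4C_P(1+2r^2)\le9C_P(1+r)^2 ,
\]
which proves the first bound.

For the second, draw $(\theta',y')$ from the posterior given $z^r$. If $y'=y$, set $\theta''=\theta'$. Otherwise draw $\theta''\sim\pi^\infty$. This couples $\pi^r$ and $\pi^\infty$, and unconditionally both points have law $\lambda$. Moreover $\Pr(y'\ne y)\le2\Pr(\sign z^r\ne y)\le e^{-r^2/2}$. H\"older's inequality gives $\|\theta'-\theta''\|_2\le2\|\theta\|_4e^{-r^2/8}$. \qed

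\paragraph{The Gaussian model.}
Let $\lambda=\N(0,I_d)$, $x\sim\N(\theta,I_d)$ and $H_r=1+(n+1)r^2$. Write $\bar\xi,\bar x$ for averages over $i$. Then $\pi^r$ is Gaussian with mean $nr(\bar\xi+r\bar x)/H_r$ and precision $M_r=H_r/(1+r^2)$. The derivative of the mean has second moment $nd/H_r^2$, and $|\partial_rM_r^{-1/2}|\le\sqrt n/H_r$. So the root-mean-square speed is at most $\sqrt{2nd}/H_r$, and
\[
\ell_0=\int_0^\infty\sqrt{M_r}\,\frac{\sqrt{2nd}}{H_r}\,dr\le\sqrt{2d}\int_0^\infty\min\big(\sqrt n,r^{-1},r^{-2}\big)\,dr=\sqrt{2d}\,\big(2+\tfrac12\log n\big).
\]
Split the first integral into $T\ge\ell_0$ equal parts. On each part $\log\sqrt{M_r}$ changes by at most $1$, so we can take $\ell=3\ell_0$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $d=2k$ and $\theta=(a,b)\in\R^k\times\R^k$. Limits are taken as $k\to\infty$, and the constants $c,C$ may change from line to line. Set
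\[
\kappa=\tfrac1{50},\qquad\Delta=k^{-3},\qquad\sigma=k^{-7},\qquad n=k^{23}.
\]

\subsubsection{The simulators}

A \emph{table} $\omega$ assigns a vector $\omega_q\in\{\pm1\}^k$ to each $q\in\{\pm1\}^k$. A \emph{design} is a tuple $(j,l,\iota,\tau)$ with $j\le k$, $l\le2k$, $\iota\in\{-1,0,1\}$ and $\tau\in\Delta\mathbb Z\cap[-k,k]$. Its direction is $u=e_j+\iota\sigma e_l$, so $\frac12\le|u|\le2$. There are at most $18k^6$ designs.

Given $\theta$, the simulator with table $\omega$ draws $\tilde\theta=(\tilde a,\tilde b)\sim\N(\theta,\sigma^2I_d)$ and returns one of two types of observation.
\begin{itemize}
\item With probability $1-4/n$, a \emph{threshold} observation: a uniformly random design and the label $y=\sign(\langle u,\tilde\theta\rangle-\tau)$.
\item With probability $4/n$, a \emph{keyed} observation: a vector $y\in\{\pm1\}^k$ with independent coordinates of means $\kappa\,\omega_{q,l}\sin\tilde b_l$, where $q=\sign\tilde a$. The value of $q$ is not reported.
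\end{itemize}

Put $w=(w^a,w^b)=\sqrt{\alpha_t}\,\theta_t$ and $v=1-\alpha_t+\sigma^2$. Given $\theta_t$, we have $\tilde\theta\sim\N(w,vI_d)$. Also $\lambda_t=\lambda$. So $p_t(\theta_t\mid x)\propto\lambda(\theta_t)F(w)$ and $\pi_t^G\propto\lambda\prod_iF_i(w)$, with the following functions $F$. For a threshold observation,
\[
F(w)=\Phi\Big(\frac{y(\langle u,w\rangle-\tau)}{|u|\sqrt v}\Big),
\]
where $\Phi$ is the standard normal distribution function. This $F$ is log-concave. For a keyed observation,
\begin{equation}\label{eq:keyed}
F=\sum_qP_qL_q,\qquad P_q=\prod_{j\le k}\Phi\Big(\frac{q_jw^a_j}{\sqrt v}\Big),\qquad L_q=\prod_{l\le k}\big(1+\kappa e^{-v/2}\omega_{q,l}\,y_l\sin w^b_l\big).
\end{equation}

We need one fact about Gaussian smoothing. Let $F(w)=\E f(w+\sqrt v\zeta)$ with $f\ge0$, and let $\nu$ be the law of $\zeta$ reweighted by $f(w+\sqrt v\zeta)$. Then $\nabla^2\log F=(\Cov_\nu\zeta-I)/v\succeq-I/v$. If $\sup f/\inf f\le e^B$, Jensen's inequality gives, for every unit vector $e$,
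\begin{equation}\label{eq:tilt}
\E_\nu\langle e,\zeta\rangle^2\le4\log\E_\nu\exp\big(\langle e,\zeta\rangle^2/4\big)\le4B+2,\qquad\text{hence}\qquad\nabla^2\log F\preceq\frac{4B+1}vI .
\end{equation}
For a keyed observation $B=k\log\frac{1+\kappa}{1-\kappa}$, so $\nabla^2\log F\preceq(k/v)I$.

\subsubsection{Typical datasets}

Let $\G$ be the set of datasets with the following properties.
\begin{enumerate}
\item[(G1)] There are between $1$ and $10$ keyed observations.
\item[(G2)] Every design occurs at least $k^{16}$ times.
\item[(G3)] There is a grid cube $\mathcal C=\prod_{j\le k}[\tau_j,\tau_j+\Delta]\subset[-k,k]^k$, on which every coordinate has absolute value at least $k^{-2}$, such that each label with design $(j,l,\iota,\tau)$ equals $+1$ if $\tau\le\tau_j$ and $-1$ otherwise.
\end{enumerate}
The cube $\mathcal C$ is determined by the data. Membership in $\G$ depends only on the types, designs and labels.

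The probability of (G1) tends to $\Pr(1\le\mathrm{Poisson}(4)\le10)>0.978$. That of (G2) tends to $1$ by a Chernoff bound, since each count has mean at least $k^{17}/19$. For (G3), let $E_0$ be the event that, for all $j\le k$ and $i\le n$,
\[
|a_j|\ge2k^{-2},\qquad\mathrm{dist}(a_j,\Delta\mathbb Z)\ge k^{-5},\qquad|\theta|_\infty\le\sqrt k,\qquad|\tilde\theta_i-\theta|_\infty\le\sigma\sqrt k .
\]
A union bound gives $\Pr(E_0^c)=O(1/k)$. On $E_0$ we have $|\langle u,\tilde\theta_i\rangle-a_j|\le3\sigma\sqrt k<k^{-5}$. So every label equals $\sign(a_j-\tau)$, every keyed observation uses $q=\sign a$, and (G3) holds with the cube that contains $a$. Hence $\Pr(\G)\ge0.97$ for every table.

\subsubsection{Log-concavity of the bridges}

Since $\nabla^2\log F_i\succeq-I/v$, we have $-\nabla^2\log\pi_t^G\preceq(1+n/\sigma^2)I$. To prove (a), it remains to show that for data in $\G$ and all $w$,
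\begin{equation}\label{eq:half}
\sum_i\nabla^2\log F_i(w)\preceq\tfrac12I .
\end{equation}
The argument uses only that the keyed vectors lie in $[-1,1]^k$.

\emph{Case 1: $v\ge\Delta^2$ or $w^a\notin\mathcal C$.} Call a design \emph{active} if the argument of its $\Phi$ is at most $1$. We claim that there is a $j$ such that, for every $l$, some design $(j,l,0,\cdot)$ and some design $(j,l,\iota_l,\cdot)$ with $\iota_l\ne0$ are active.

If $v\ge\Delta^2$, take any $j$ and $\iota_l=1$. The numerators for the thresholds $\tau_j$ and $\tau_j+\Delta$ sum to $\Delta$, so one of them is at most $\Delta/2\le|u|\sqrt v$. If instead $w_j>\tau_j+\Delta$ for some $j\le k$, use the threshold $\tau_j+\Delta$ and choose $\iota_l$ with $\iota_lw_l\ge0$. Both numerators are then negative. The case $w_j<\tau_j$ is symmetric. This proves the claim.

The function $-(\log\Phi)''$ is positive and continuous, and tends to $1$ at $-\infty$. So it is at least some $c_0>0$ on $(-\infty,1]$, and an active design has $-\nabla^2\log F\succeq c_0uu^\top/(4v)$. For every $\psi\in\R^d$,
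\[
\sum_{l\le2k}\big(\psi_j^2+(\psi_j+\iota_l\sigma\psi_l)^2\big)\ge\tfrac12\sigma^2|\psi|^2 .
\]
By (G2), the threshold observations contribute at most $-k^{16}c_0\sigma^2/(8v)\,I=-c_0k^2/(8v)\,I$ to~\eqref{eq:half}. The keyed ones contribute at most $(10k/v)I$. The sum is negative for large $k$.

\emph{Case 2: $v<\Delta^2$ and $w^a\in\mathcal C$.} Let $q^*$ be the sign vector of $\mathcal C$. For a keyed observation, since $\sum_qP_q=1$,
\[
F=L_{q^*}(1+\mathcal R),\qquad\mathcal R=\sum_{q\ne q^*}P_q\,(L_q/L_{q^*}-1).
\]
Each $P_q$ in this sum has a factor $\Phi(-|w_j|/\sqrt v)$ with $|w_j|\ge k^{-2}$. So $P_q$ and its partial derivatives of order at most two are bounded by $Cv^{-1}e^{-k^{-4}/(4v)}\le Ck^6e^{-k^2/4}$. Those of $L_q/L_{q^*}-1$ are bounded by $e^k$, and there are fewer than $2^k$ terms. Hence $\nabla^2\log(1+\mathcal R)=o(1)$ uniformly. Also $\nabla^2\log L_{q^*}\preceq\frac\kappa{1-\kappa}I=\frac1{49}I$. By (G1) and log-concavity of the threshold factors, the sum in~\eqref{eq:half} is at most $(\frac{10}{49}+o(1))I$. This proves (a).

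\subsubsection{The network and its training error}

Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ below $\kappa/20$ and $1$ above $\kappa/10$. For a keyed observation $y$, define
\[
A_q=\frac1k\sum_{l\le k}\omega_{q,l}\,y_l\sin w_l^b,\qquad
\log\hat L_q=\chi(A_q)\log L_q-\big(1-\chi(A_q)\big)k,\qquad\hat F=\sum_qP_q\hat L_q .
\]
On threshold observations, the network returns the exact score. On keyed observations,
\[
s_\phi(\theta_t,y,t)=
\begin{cases}
-\theta_t+\sqrt{\alpha_t}\,\nabla\log\hat F(w)&\text{if }\alpha_t>1/2,\\
-\theta_t&\text{if }\alpha_t\le1/2.
\end{cases}
\]

\emph{Regularity.} We have $e^{-k}\le\hat L_q\le L_q\le e^k$. The first two derivatives of $\log L_q$ and $\log\hat L_q$ are bounded by $k^C$. Write $\hat F(w)=\E\hat L_q(w^b)$ with $q=\sign(w^a+\sqrt v\zeta)$, and let $\nu$ be the reweighted law of $\zeta$. Then $\nabla\log\hat F$ is the $\nu$-mean of $(\zeta/\sqrt v,\nabla\log\hat L_q)$. The Hessian is the $\nu$-covariance of this vector plus $\mathrm{diag}(-I/v,\E_\nu\nabla^2\log\hat L_q)$. By the moment bound in~\eqref{eq:tilt} and $v\ge\sigma^2$, both are bounded by $k^C$. So the network is a $k^C$-Lipschitz gradient field.

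We now bound the error given that the observation is keyed. This also bounds the overall error.

\emph{Error for $\alpha_t>1/2$.} The joint density of $(\theta_t,q,y)$ is $2^{-k}\lambda(\theta_t)P_qL_q$. Given $(q,w^a)$, the $k$ terms of $A_q$ are independent, lie in $[-1,1]$, and have mean
\[
\kappa e^{-v/2}\,\E\sin^2w_l^b=\kappa e^{-v/2}\,\frac{1-e^{-2\alpha_t}}2\ge\frac\kappa5 .
\]
Hoeffding's inequality gives
\begin{equation}\label{eq:open}
\Pr(A_q\le\kappa/10\mid q,w^a)\le e^{-\kappa^2k/200}.
\end{equation}
Next,
\[
\nabla\log F-\nabla\log\hat F=\frac{\nabla(F-\hat F)}F-\frac{F-\hat F}F\,\nabla\log\hat F ,
\]
and $\hat L_q=L_q$ on the open set $\{A_q>\kappa/10\}$. Hence
\[
|\nabla\log F-\nabla\log\hat F|\le\sum_q\frac{P_qL_q}F\,\one\{A_q\le\kappa/10\}\,\big(|\nabla\log P_q|+k^C\big).
\]
The weights $P_qL_q/F$ are the conditional law of $q$ given $(\theta_t,y)$. Also $\nabla\log P_q=\E[\zeta\mid q,w^a]/\sqrt v$ has second moment at most $k/v$. By Jensen's inequality and~\eqref{eq:open}, the mean squared error is at most $k^Ce^{-\kappa^2k/200}$, for every table.

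\emph{Error for $\alpha_t\le1/2$.} With $g_{t,y}(\theta)=F(\sqrt{\alpha_t}\,\theta)$, the mean squared error is
\[
\mathcal I_t=2^{-k}\sum_y\int\frac{|\nabla g_{t,y}|^2}{g_{t,y}}\,d\lambda .
\]
The function $g_{t,y}$ evolves by the Ornstein--Uhlenbeck semigroup, along which this Fisher information does not increase \citep{bgl}. So it suffices to treat $\alpha_t=1/2$.

Take the table uniformly at random. Then $F-1=\sum_qP_q(L_q-1)$ is a sum of independent centered terms, and $F\ge(1-\kappa)^k$. Thus
\[
\E_\omega\mathcal I_t\le\frac{(1+\kappa)^{2k}}{(1-\kappa)^k}\,\E_w\sum_q\big(|\nabla P_q|^2+kP_q^2\big).
\]
Let $\varrho_j=\Phi(w_j/\sqrt v)^2+\Phi(-w_j/\sqrt v)^2$. Then $\sum_qP_q^2=\prod_{j\le k}\varrho_j$. Since $v\ge1/2$, also $\sum_q|\nabla P_q|^2\le\sum_j\prod_{i\ne j}\varrho_i$. The $\varrho_j$ are independent. Each $\E\varrho_j$ is the probability that two centered Gaussians with correlation at most $1/2$ have the same sign, so $\E\varrho_j\le2/3$. Therefore $\E_\omega\mathcal I_t\le Ck\,(0.71)^k$.

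By Markov's inequality, all but a fraction $o(1)$ of the tables have $\mathcal I_t\le(0.8)^k$. These tables form the family, and (b) holds for each of them.

\subsubsection{The query lower bound}

Draw the table uniformly among all tables, and then draw $\theta$ and the data. Put $q^*=\sign a$ and $\omega^*=\omega_{q^*}$. From the same randomness define \emph{ideal data} $x^\circ$, in which each label is $\sign(a_j-\tau)$ and each keyed observation uses $q^*$. On $E_0$ the real and ideal data coincide.

Condition on $a$, the types, the designs and the rows $(\omega_q)_{q\ne q^*}$. Since the sine is odd, $x^\circ$ depends on $\omega^*$ and on the $\tilde b_i$ only through the coordinatewise products $\omega^*\odot\tilde b_i$. By Gaussian symmetry, their joint law does not depend on $\omega^*$. So $\omega^*$ is uniform and independent of $a$, $x^\circ$ and the other rows.

Consider a \emph{blind run} of the algorithm, which differs from the real run in three ways. It receives $x^\circ$. Its network has $\hat L_{q^*}$ replaced by the constant $e^{-k}$. Its simulations use a table whose row $q^*$ is $(1,\dots,1)$. The whole blind run is independent of $\omega^*$.

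By Hoeffding's inequality, each keyed query of the blind run has $A_{q^*}<\kappa/20$ except with probability $e^{-\kappa^2k/800}$. At such a query $\hat L_{q^*}=e^{-k}$ in a neighborhood, so the two networks return the same value. They always agree on threshold queries. Each simulation uses row $q^*$ with probability at most $2^{-k}$. If $Q\le e^{\kappa^2k/1600}$, a union bound and induction on the queries show that the real and blind runs coincide with probability $1-o(1)$.

For data in $\G$, let $y$ be the first keyed observation and $q$ the sign vector of $\mathcal C$. Define
\[
A(a',b')=\frac1k\sum_{l\le k}\omega_{q,l}\,y_l\sin b'_l .
\]
This function is determined by the table and the data, and it is $k^{-1/2}$-Lipschitz. On $E_0$ we have $q=q^*$. The blind output is independent of $\omega^*$, so the probability that the data lie in $\G$ and the real output has $A\ge\kappa/20$ is $o(1)$. By~\eqref{eq:open} with $\alpha_t=1$, the probability that the data lie in $\G$ and the true parameter has $A\le\kappa/10$ is also $o(1)$. Writing $\pi=p(\cdot\mid x_{1:n})$, we obtain
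\[
\E\Big[\one_\G\big(\rho(A\ge\kappa/20)+\pi(A\le\kappa/10)\big)\Big]=o(1).
\]
The family contains all but a fraction $o(1)$ of the tables, so this holds for some fixed member. By Markov's inequality and $\Pr(\G)\ge0.97$, with probability at least $0.9$ the data lie in $\G$ and the sum in parentheses is at most $0.1$. Then $\TV(\rho,\pi)\ge0.9$. Moreover, under any coupling the values of $A$ differ by at least $\kappa/20$ with probability at least $0.9$. So $\W(\rho,\pi)\ge\sqrt{0.9\,k}\,\kappa/20$, which proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\emph{The path.} Level $0$ reveals the types and the designs, which are independent of $\theta$. Pad each observation with independent fair bits, so that it has one label bit and $k$ key bits. Reveal the $n$ label bits first and then the $nk$ key bits. For each bit, let $r$ go from $0$ to $k$ in $N$ equal increments, and then reveal the bit exactly. This gives $T=n(k+1)(N+1)$ and $\pi_T=p(\cdot\mid x_{1:n})$. The path does not depend on the table.

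\emph{Smoothness.} Let $\Omega$ be the event that the data lie in $\G$ and that every Gaussian variable $\xi$ on the path has $|\xi|\le k$. Then $\Pr(\G\setminus\Omega)=o(1)$. At each level, the likelihood of each noised observation has the form $\E f(\theta+\sigma\zeta)$. For a fully revealed threshold observation it is log-concave. In all other cases, on $\Omega$, $\log(\sup f/\inf f)\le4k^2+k$, since a partly revealed bit has log-odds $2r|z^r|\le4k^2$. By~\eqref{eq:tilt}, all bridges are $M$-smooth on $\Omega$ with $M=Cnk^2/\sigma^2$.

\emph{Length.} Before a label bit, the posterior is the Gaussian prior times log-concave factors, so its Poincar\'e constant is $1$. Once all labels are revealed, it is known whether the data lie in $\G$. Before a key bit, each keyed factor is~\eqref{eq:keyed} at $\alpha_t=1$, with the unrevealed coordinates of $y$ set to $0$. On $\G$, \eqref{eq:half} then shows that the posterior is $\frac12$-strongly log-concave, so its Poincar\'e constant is $2$.

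For $N$ polynomial in $k$, Proposition~\ref{prop:bit} now gives $W_p\le9k^2/N$ at every level. The path therefore has length at most
\[
\ell=18\sqrt M\,n(k+1)k^2 .
\]
This is polynomial in $k$ and does not depend on $N$.

\emph{Conclusion.} Take $\gamma=1/k$, and choose a polynomial $N$ large enough for Corollary~\ref{cor:rule}. If $\max_p\epsilon_p\le\gamma/(5\ell n)$, then $\E[\one_\Omega\KL(\pi_T\|\rho)]\le2/k$. By Pinsker's inequality, $\E[\one_\G\TV(\pi_T,\rho)]=o(1)$. By convexity, the same holds after $\rho$ is averaged over the auxiliary variables. Markov's inequality and $\Pr(\G)\ge0.97$ complete the proof. \qed

\end{document}
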